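# Adding Noise to a Riemannian Gaussian Release

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean space, anyone holding the output of the Gaussian mechanism can convert it to any larger noise level without seeing the data. We ask when this remains possible for the Riemannian Gaussian mechanism. Equivalently, we ask when two noise levels can be released for the privacy cost of the more accurate one. We answer the question on every symmetric Hadamard manifold. On a non-flat one, rate $\sigma$ can be converted to rate $\tau>\sigma$ if and only if the space is of complex type, $\tau^2/\sigma^2$ is an integer, and $\sigma$ is at most a positive threshold depending on that integer. Conversion is therefore never possible for real covariance matrices, or on hyperbolic spaces of dimension other than three. It is possible for complex covariance matrices at small rates and integer ratios. On hyperbolic 3-space with $\sigma\le1$, integrality is the only condition. On compact homogeneous manifolds, including spheres, a small rate can be converted only to an exponentially large one.

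## 1 Introduction

Directions, covariance matrices and hierarchical embeddings take values in curved spaces, and private summaries of such data should lie in the same spaces. The Riemannian Gaussian mechanism of Jiang et al. [2023] achieves this by sampling from a density proportional to $\exp\{-d(y,\eta)^2/2\sigma^2\}$, where $\eta$ is the confidential summary.

A summary is often needed at several privacy levels. A curator may give an accurate version to a trusted analyst and a coarse one to the public, or may relax the privacy level over time. In $\mathbb R^d$ the coarse version is the accurate one plus independent noise, so the two together reveal no more than the accurate one. We study what curvature does to this property.

**Related Work.** Reimherr et al. [2021] introduced differential privacy on general Riemannian manifolds. Jiang et al. [2023] brought Gaussian differential privacy (GDP) [Dong et al., 2022] to this setting and calibrated the Riemannian Gaussian mechanism numerically in constant curvature. Jiang et al. [2026] give an analytic calibration on positively curved homogeneous manifolds. These works treat one noise level at a time. Chang et al. [2026] study a different mechanism, heat diffusion, for which conversion is automatic by the semigroup property.

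In vector spaces, release at several levels without extra privacy cost was developed by Koufogiannis et al. [2016], Whitehouse et al. [2022] and Andersson et al. [2025]. The underlying order on experiments is due to Blackwell [1953]. For translation families on amenable groups it reduces to a convolution equation; see Torgersen [1972], who builds on work of Boll. Spherical transforms of Riemannian Gaussians were used by Da Costa et al. [2025] to study positive definiteness. The explicit Gaussian integrals available on complex symmetric spaces are known; see that paper and Said [2021].

**Motivations.** The rate $\sigma$ is usually read as an amount of noise, so that a larger rate should give a degraded copy of the same release. The Riemannian Gaussian is defined by a density rather than by a noise process, and nothing in its definition guarantees this. We know of no earlier work that decides the matter on a curved manifold.

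**Main Contributions.** We classify the convertible pairs of rates on all symmetric Hadamard manifolds (Theorem 3.1). The post-processing is arbitrary, and is not assumed to respect any symmetry. On hyperbolic 3-space we give it explicitly, and show that the threshold for $\sigma^2$ equals $1$ at ratio two and tends to $\pi$ for large ratios (Theorem 3.2). On compact homogeneous manifolds we derive an obstruction from the cut locus (Theorem 4.1).

## 2 Notation and Background

The geometric facts below can be found in Helgason [1978, 1984, 1994] and Eberlein [1996].

### 2.1 Riemannian Geometry

Throughout, $\mathcal M$ is a connected homogeneous Riemannian manifold of dimension $d\ge 1$, with distance $d(\cdot,\cdot)$, volume $\nu$, scalar curvature $\mathrm{Scal}$ and base point $o$.

A symmetric Hadamard manifold is a product of a Euclidean space and irreducible symmetric spaces $G/K$ of noncompact type. It is of **complex type** if each of these groups $G$ can be taken to be a complex Lie group. Examples are the hyperbolic space $\mathbb H^3=SL_2(\mathbb C)/SU(2)$ and the space of Hermitian positive definite matrices.

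For $\mathcal M=G/K$ of noncompact type, let $\mathfrak p=T_o\mathcal M$ and let $G=NAK$ be an Iwasawa decomposition with $A=\exp\mathfrak a$. We identify roots with vectors of $\mathfrak a$, and let $\rho$ be half the sum of the positive roots, counted with multiplicity. The solvable group $S=NA$ acts simply transitively, so we identify $\mathcal M$ with $S$. The map $h(ne^Ho)=H$ is a homomorphism $S\to\mathfrak a$, and $d\nu=e^{-2\langle\rho,H\rangle}dn\,dH$.

The spherical functions, and the spherical transform of a $K$-invariant measure $q$, are
$$\varphi_z(x)=\int_Ke^{\langle z+\rho,h(kx)\rangle}dk,\qquad \hat q(z)=\int\varphi_z\,dq=\int e^{\langle z+\rho,h\rangle}dq\qquad(z\in\mathfrak a_{\mathbb C}).$$
For finite measures, the transform on $i\mathfrak a$ is injective and turns convolution into multiplication.

Each simple root $\alpha$ determines a totally geodesic rank-one subspace $\mathcal M_\alpha$ of dimension $1+m_\alpha+m_{2\alpha}$, where $m_\alpha$ denotes multiplicity. By the classification [Helgason, 1978, Ch. X], $\mathcal M$ is of complex type exactly when every $\mathcal M_\alpha$ has dimension three.

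### 2.2 Differential Privacy

The trade-off function $T(P,P')$ gives the least type II error for testing $P$ against $P'$ at each level. A mechanism is $\mu$-GDP if, for neighboring datasets, this function is at least $T(N(0,1),N(\mu,1))$. The trade-off function also determines all $(\varepsilon,\delta)$ guarantees and the Kullback–Leibler divergence [Dong et al., 2022].

We work with the squared rates $s=\sigma^2$ and $t=\tau^2$, and always assume $0<s<t$.

**Definition 2.1.** The **Riemannian Gaussian distribution** $N_{\mathcal M}(\eta,s)$ with footprint $\eta$ has density $Z_s^{-1}e^{-d(\eta,y)^2/2s}$ with respect to $\nu$.

By homogeneity, $Z_s$ is finite and independent of $\eta$. We write $P_s=N_{\mathcal M}(o,s)$ and denote its density by $g_s$. On a space of noncompact type, $L_s=\hat P_s$ is an entire function.

## 3 Conversion on Symmetric Hadamard Manifolds

**Definition 3.1.** We say that $s$ **converts** to $t$ on $\mathcal M$, and write $s\rightsquigarrow t$, if there is a Markov kernel $Q$ on $\mathcal M$ such that
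$$\int Q(y,\cdot)\,N_{\mathcal M}(\eta,s)(dy)=N_{\mathcal M}(\eta,t)\qquad\text{for all }\eta\in\mathcal M.\tag{1}$$

A curator knows $\eta$, and may use it to correlate the two releases. This extra freedom does not help. Call a family $(\Pi_\eta)$ of laws on $\mathcal M\times\mathcal M$ a **lossless release** at sensitivity $\Delta>0$ if $\Pi_\eta$ has marginals $N_{\mathcal M}(\eta,s)$ and $N_{\mathcal M}(\eta,t)$, and
$$T(\Pi_\eta,\Pi_{\eta'})=T\big(N_{\mathcal M}(\eta,s),N_{\mathcal M}(\eta',s)\big)\qquad\text{whenever }d(\eta,\eta')\le\Delta.$$

**Proposition 3.1.**

1. *A lossless release exists if and only if $s\rightsquigarrow t$.*
2. *On a symmetric Hadamard manifold, a kernel that satisfies (1) for all $\eta$ in a nonempty open set satisfies it for all $\eta$.*

*Proof.* See Appendix A.1. ∎

By the second part, the results of this section also apply when the data are known to lie in a ball, as is usual for private Fréchet means. We now state the main theorem.

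**Theorem 3.1 (Classification).** *Let $\mathcal M$ be a non-flat symmetric Hadamard manifold.*

1. *If $\mathcal M$ is not of complex type, then $s\rightsquigarrow t$ holds for no $s<t$.*
2. *If $\mathcal M$ is of complex type, there are finite numbers*
$$s_m\ge\frac{12}{(m+1)\,|\mathrm{Scal}|},\qquad m=2,3,\dots,$$
*such that $s\rightsquigarrow t$ if and only if $t=ms$ for an integer $m\ge2$ and $s\le s_m$.*

*Proof.* See Appendices A.2–A.5. ∎

The proof first shows that a conversion exists exactly when $L_t/L_s$ is the spherical transform of a probability measure. On a space of complex type,
$$L_s(i\lambda)\ \propto\ e^{-s|\lambda|^2/2}\prod_{\alpha>0}\frac{\sin s\langle\alpha,\lambda\rangle}{s\langle\alpha,\lambda\rangle}.\tag{2}$$
Integrality arises because the zeros of $L_s$ must be zeros of $L_t$. On $\mathbb H^5,\mathbb H^7,\dots$ the zeros are slightly displaced from arithmetic progressions and cannot all match. On even-dimensional rank-one spaces the required measure would be negative near $o$. A limiting argument reduces higher rank to these cases.

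**Corollary 3.1.1 (Covariance Matrices).** *Equip the $n\times n$ positive definite matrices, $n\ge2$, with the affine-invariant metric $\operatorname{tr}\big((Y^{-1}dY)^2\big)$. For real matrices, no rate converts to a larger one. For complex matrices with $\sigma^2+\tau^2\le24/(n^3-n)$, rate $\sigma$ converts to rate $\tau>\sigma$ if and only if $\tau^2/\sigma^2$ is an integer.*

*Proof.* The roots are $(H_i-H_j)/2$, with multiplicity one in the real case and two in the complex case. In the complex case $\mathrm{Scal}=-(n^3-n)/2$. ∎

In constant curvature the thresholds can be located more precisely.

**Theorem 3.2 (Hyperbolic Spaces).** *Among the spaces $\mathbb H^d$ of curvature $-1$, $d\ge2$, conversion occurs only for $d=3$. On $\mathbb H^3$,*
$$s_2=1,\qquad s_m\ge1\ \text{ for all }m,\qquad\lim_{m\to\infty}s_m=\pi.$$
*When $t=ms$ and $s\le s_m$, Algorithm 1 performs the conversion.*

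*Proof.* See Appendix A.6. ∎

> **Algorithm 1: Conversion on $\mathbb H^3$**
>
> **Input:** $Y\sim N_{\mathbb H^3}(\eta,s)$ and an integer $m\ge2$ with $s\le s_m$.
>
> 1. Sample $r>0$ from the density proportional to
> $$\sinh r\sum_{j\in\{1-m,\,3-m,\,\dots,\,m-1\}}(r+js)\exp\Big\{-\frac{(r+js)^2}{2(m-1)s}\Big\}.$$
> 2. Sample a uniform unit vector $u\in T_Y\mathbb H^3$.
> 3. **Return** $\exp_Y(ru)$, which has law $N_{\mathbb H^3}(\eta,ms)$.

For $m=2$, the added noise has density proportional to $(r\coth r-s)e^{-r^2/2s}$ with respect to volume. This is nonnegative exactly when $s\le1$.

## 4 Conversion on Compact Homogeneous Manifolds

On a compact manifold, $g_s$ is singular along the cut locus. Averaging cannot strengthen a singularity, but raising a small rate does. Let $\iota$ be the injectivity radius and put $W(s)=sZ_se^{\iota^2/2s}$.

**Theorem 4.1.** *Let $\mathcal M$ be compact and homogeneous. If $s\rightsquigarrow t$, then $W(t)\ge W(s)$. Consequently there are $s_0,c>0$, depending only on $\mathcal M$, such that $s\le s_0$ and $s\rightsquigarrow t$ imply*
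$$t\ge c\,s^{1+d/2}e^{\iota^2/2s}.$$

*Proof.* See Appendix A.7. ∎

The law $N_{\mathcal M}(\eta,t)$ is within total variation $O(1/t)$ of the uniform distribution. So an accurate release on a sphere can be converted only to a Riemannian Gaussian release that carries almost no information.

**Corollary 4.1.1.** *Euclidean space is the only simply connected symmetric space on which $s\rightsquigarrow t$ for all $s<t$.*

*Proof.* Such a space is a product of Euclidean, compact and noncompact factors. Apply Lemma A.1 and Theorems 3.1 and 4.1. ∎

## 5 Conclusions and Future Directions

On non-flat symmetric Hadamard manifolds, the Riemannian Gaussian mechanism admits lossless release only in complex type and at integer ratios. An application that needs a continuum of lossless levels must use another mechanism, such as heat diffusion.

Our results concern exact conversion and the full trade-off function. They do not measure the error of the best approximate conversion, or decide whether a joint release can preserve the single parameter $\mu$. We also leave open the exact thresholds $s_m$ in higher rank, a converse to Theorem 4.1, and the case of non-symmetric Hadamard manifolds.

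## References

- J. D. Andersson, L. Retschmeier, B. Nelson, and R. Pagh. Private lossless multiple release. *ICML*, 2025.
- J.-P. Anker, E. Damek, and C. Yacoub. Spherical analysis on harmonic $AN$ groups. *Ann. Scuola Norm. Sup. Pisa*, 23, 1996.
- D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24, 1953.
- J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.*, 14, 1981.
- X. Chang, Y. Jiang, C. Mostajeran, and Q. Hu. Geometric Rényi differential privacy: Ricci curvature characterized by heat diffusion mechanisms. arXiv:2604.20761, 2026.
- N. Da Costa, C. Mostajeran, J.-P. Ortega, and S. Said. Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach. *SIAM J. Math. Data Sci.*, 2025.
- N. G. de Bruijn. The roots of trigonometric integrals. *Duke Math. J.*, 17, 1950.
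- J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 84, 2022.
- P. Eberlein. *Geometry of Nonpositively Curved Manifolds*. University of Chicago Press, 1996.
- S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.
- S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.
- S. Helgason. *Geometric Analysis on Symmetric Spaces*. AMS, 1994.
- Y. Jiang, X. Chang, Y. Liu, L. Ding, L. Kong, and B. Jiang. Gaussian differential privacy on Riemannian manifolds. *NeurIPS*, 2023. arXiv:2311.10101.
- Y. Jiang, X. Chang, and Q. Hu. Differentially private inference framework for Riemannian manifold data. arXiv:2605.14762, 2026.
- B. Kostant. Eigenvalues of a Laplacian and commutative Lie subalgebras. *Topology*, 3, 1965.
- B. Kostant. On convexity, the Weyl group and the Iwasawa decomposition. *Ann. Sci. École Norm. Sup.*, 6, 1973.
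- F. Koufogiannis, S. Han, and G. J. Pappas. Gradual release of sensitive data under differential privacy. *J. Privacy and Confidentiality*, 7, 2016.
- M. Reimherr, K. Bharath, and C. Soto. Differential privacy over Riemannian manifolds. *NeurIPS*, 2021.
- S. Said. Statistical models and probabilistic methods on Riemannian manifolds. arXiv:2101.10855, 2021.
- M. E. Taylor. *Partial Differential Equations III*. Springer, 1996.
- E. N. Torgersen. Comparison of translation experiments. *Ann. Math. Statist.*, 43, 1972.
- J. Whitehouse, A. Ramdas, Z. S. Wu, and R. Rogers. Brownian noise reduction: maximizing privacy subject to accuracy constraints. *NeurIPS*, 2022.

## A Appendix

Write $U_sf(\eta)=\int f\,dN_{\mathcal M}(\eta,s)$, so that (1) reads $U_sQ=U_t$. The letters $c,C$ denote positive constants that may change from line to line.

### A.1 Proposition 3.1

*Part 1.* Given $Q$, draw $Y\sim N_{\mathcal M}(\eta,s)$ and $Y'\sim Q(Y,\cdot)$. Each of $Y$ and $(Y,Y')$ is a post-processing of the other, so the release is lossless.

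Conversely, let $Q_\eta$ be the conditional law of the second coordinate given the first under a lossless $\Pi_\eta$. If $d(\eta,\eta')\le\Delta$, the joint laws and their first marginals have the same finite Kullback–Leibler divergence. The chain rule gives $Q_\eta(y,\cdot)=Q_{\eta'}(y,\cdot)$ for $\nu$-almost every $y$. Every $\eta$ is joined to $o$ by finitely many steps of length at most $\Delta$. Hence $Q_o$ satisfies (1).

*Part 2.* It suffices to show that $U_sf$ is real analytic near $o$ for every bounded $f$; homogeneity then gives analyticity everywhere. Up to scale, each non-flat irreducible factor embeds totally geodesically in the real positive definite matrices, with $o=I$. There $d(\eta,y)^2=\operatorname{tr}\log^2B$, where $B=y^{-1/2}\eta y^{-1/2}$.

For complex symmetric $\eta$ in a small neighborhood of $I$ independent of $y$, the numerical range of $B$ lies in the right half-plane. So $\operatorname{tr}\log^2B$ is holomorphic in $\eta$. On such a neighborhood, for every $k$,
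$$|\operatorname{tr}\Lambda^kB|\ge\tfrac12\operatorname{tr}\Lambda^ky^{-1},\qquad\|\Lambda^kB\|\le2\|\Lambda^ky^{-1}\|.$$
The spectral radii of $\Lambda^kB$ and $\Lambda^ky^{-1}$ are therefore comparable. It follows that the ordered eigenvalue moduli of $B$ and $y^{-1}$ are comparable, uniformly in $y$. Thus
$$\operatorname{Re}d(\eta,y)^2\ge d(o,y)^2-C(1+d(o,y)).$$
The same bound is clear for a Euclidean factor. The integral defining $U_sf$ converges uniformly on a complex neighborhood of $o$, and so is holomorphic there. ∎

### A.2 Theorem 3.1: Reduction to a Convolution

**Lemma A.1.** *We have $s\rightsquigarrow t$ on $\mathcal M_1\times\mathcal M_2$ if and only if $s\rightsquigarrow t$ on both factors.*

*Proof.* The Riemannian Gaussian on a product is a product measure, so kernels on the factors can be combined. Conversely, given a release on $\mathcal M_1$, append an independent sample of $N_{\mathcal M_2}(o,s)$, convert, and discard the second coordinate. ∎

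Euclidean factors impose no condition. The scalar curvature of each factor is at most that of the product in absolute value. It therefore suffices to prove Theorem 3.1 for irreducible $\mathcal M=G/K$, and to take the smallest threshold among the factors. We assume irreducibility through Appendix A.5.

The group $G$ is not amenable, so the classical averaging argument applies only to a subgroup such as $S$. Full invariance will follow from a uniqueness argument.

**Lemma A.2.** *We have $s\rightsquigarrow t$ if and only if there is a $K$-invariant probability measure $q$ with $L_t=L_s\hat q$ on $i\mathfrak a$.*

*Proof.* Given $q$, the kernel $Q(\gamma o,\cdot)=\gamma_*q$ satisfies (1).

Conversely, consider the positive contractions $\mathsf Q:C_0(\mathcal M)\to L^\infty(\mathcal M)$ with $U_s\mathsf Q=U_t$. They form a nonempty convex set, compact in the pointwise weak-* topology. The group $S$ acts on it by conjugation, through continuous affine maps. The Markov–Kakutani theorem, applied along the derived series of $S$, gives a fixed point $\mathsf Q$.

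By equivariance, the left translates of $\mathsf Qf$ vary continuously in $L^\infty$. So $\mathsf Qf$ has a continuous version. Evaluation at $o$ defines a measure $q$ with $\mathsf Qf(y)=\int f(yx)\,q(dx)$. Thus
$$P_t=P_s*q\quad\text{on the group }S,\tag{3}$$
and $q$ has mass one. Since $h$ is a homomorphism, Tonelli's theorem gives
$$L_t(z)=L_s(z)\int e^{\langle z+\rho,h\rangle}dq$$
for real $z$. These integrals are therefore finite, and the identity extends to complex $z$.

It remains to prove $K$-invariance. Right translation by $x$ has norm $e^{\langle\rho,h(x)\rangle}$ on $L^2(\nu)$, and this is $q$-integrable. Hence $\mathsf Q$ maps $C_c$ into $L^2$. By the Plancherel theorem [Helgason, 1994, Ch. III], $U_s$ is injective on $L^2$, because its multiplier is analytic and not identically zero. For $k\in K$ and $f\in C_c$, the function $\mathsf Q(f\circ k)-(\mathsf Qf)\circ k$ lies in $L^2$ and is annihilated by $U_s$. So it vanishes. Evaluating at $o$ gives $k_*q=q$. ∎

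### A.3 Theorem 3.1: Rank One

Scale the metric so that the least sectional curvature is $-1$. This does not change $t/s$. Write $d=2k+l+1$, where $k=0$ for real hyperbolic space and $l\in\{1,3,7\}$ otherwise. In standard coordinates $(X,V)\in\mathbb R^{2k}\times\mathbb R^l$ on $N$, the distance $r=d(o,ne^ho)$ satisfies
$$\cosh^2\tfrac r2=\big(\cosh\tfrac h2+\tfrac18e^{-h/2}|X|^2\big)^2+\tfrac14e^{-h}|V|^2$$
[Anker et al., 1996]. Define $F_s$ by $F_s(\cosh^2\frac r2)=e^{-r^2/2s}$. Rescaling $X$ and $V$ gives
$$L_s(i\lambda)=\frac c{Z_s}\int_{\mathbb R}e^{i\lambda h}A_s(\cosh\tfrac h2)\,dh,\qquad A_s(\xi)=\iint F_s\big((\xi+|X|^2)^2+|V|^2\big)\,dX\,dV,\tag{4}$$
with $c$ independent of $s$.

**Lemma A.3.** *If $\mathcal M$ has rank one and even dimension, then $s\rightsquigarrow t$ never holds.*

*Proof.* Here $l$ is odd. We find two terms of $L_s(i\lambda)$ as $\lambda\to\infty$.

*Step 1: moving the contour.* The function $f_s(\xi)=\exp\{-2\operatorname{arccosh}^2(\xi)/s\}$ is holomorphic off $(-\infty,-1]$ and decays faster than any power of $|\xi|$. Also $F_s(u)=f_s(\sqrt u)$. Hence $A_s$ is holomorphic for $\operatorname{Re}\xi>0$ and continuous up to the imaginary axis. The same is true of
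$$A_s^{(k)}(\xi)=(-\pi)^k\int_{\mathbb R^l}F_s(\xi^2+|V|^2)\,dV.\tag{5}$$
For $\xi>0$, scaling gives
$$A_s(\xi)=\xi^{k+l}\iint f_s\Big(\xi\sqrt{(1+|X|^2)^2+|V|^2}\Big)\,dX\,dV.$$
This continues $A_s$ to $\mathbb C\setminus(-\infty,0]$ with rapid decay. By Cauchy's estimates, all its derivatives decay rapidly along the imaginary axis.

Shift the contour in (4) to $\operatorname{Im}h=\pi$ and to $\operatorname{Im}h=-\pi$. With $D(y)=A_s(iy)-(-1)^kA_s(-iy)$, we obtain
$$\big(e^{\pi\lambda}-(-1)^ke^{-\pi\lambda}\big)L_s(i\lambda)=\frac c{Z_s}\int_{\mathbb R}e^{i\lambda x}D(\sinh\tfrac x2)\,dx.\tag{6}$$
Away from $x=0$, the function $D(\sinh\frac x2)$ is smooth with rapidly decaying derivatives.

*Step 2: the singularity.* Near $u=0$ we have $F_s(u)=e^{(\pi-\theta)^2/2s}$, where $\theta=2\arcsin\sqrt u$. The part that is odd in $\sqrt u$ equals
$$-e^{(\pi^2+\theta^2)/2s}\sinh\frac{\pi\theta}s=-2\pi b_s\sqrt u\,\Big(1+\big(4\omega_s+\tfrac16\big)u+\cdots\Big),$$
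where
$$b_s=\frac{e^{\pi^2/2s}}s,\qquad\omega_s=\frac1{2s}+\frac{\pi^2}{6s^2}.$$

By (5), $D^{(k)}$ is odd. For $y>0$ it is a fixed multiple of the integral, over $|V|<y$, of the jump of $F_s$ across the negative axis at $|V|^2-y^2$. Since $l+1$ is even, near $y=0$ it equals
$$b_s\operatorname{sgn}(y)\,y^{l+1}\Big(1-\frac3{l+3}\big(4\omega_s+\tfrac16\big)y^2+\cdots\Big)$$
up to a nonzero factor independent of $s$. The bracket is a convergent series in $y^2$.

Integrate $k$ times, put $y=\sinh(x/2)$, and let $p=k+l+1$. Up to a smooth function and a factor independent of $s$, $D(\sinh\frac x2)$ equals
$$b_s\operatorname{sgn}(x)\,x^p\Big(1-\frac{3(l+2)\omega_s+\beta}{(p+1)(p+2)}\,x^2+\cdots\Big),$$
where the real number $\beta$ does not depend on $s$. Under repeated integration by parts, a term $\operatorname{sgn}(x)x^j$ contributes $2\,j!\,(i/\lambda)^{j+1}$ to the integral in (6). Therefore
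$$\frac{L_t(i\lambda)}{L_s(i\lambda)}=a\Big(1-\frac{3(l+2)(\omega_s-\omega_t)}{\lambda^2}+O(\lambda^{-4})\Big),\qquad a=\frac{b_tZ_s}{b_sZ_t}>0.\tag{7}$$
Note that $\omega_s>\omega_t$.

*Step 3: positivity fails.* Suppose that $q$ is as in Lemma A.2. We have $|\varphi_{i\lambda}|\le1$, and $\varphi_{i\lambda}(x)\to0$ as $\lambda\to\infty$ for $x\ne o$. So (7) gives $q(\{o\})=a$. The measure $q'=q-a\delta_o$ is then nonnegative, and $\hat q'(i\lambda)\sim-c\lambda^{-2}$.

Integrate the heat kernel at time $\epsilon$ against $q'$. The spherical inversion formula gives
$$0\le\int_0^\infty e^{-\epsilon\lambda^2}\,\hat q'(i\lambda)\,|\mathbf c(\lambda)|^{-2}\,d\lambda.$$
The Plancherel density $|\mathbf c(\lambda)|^{-2}$ is locally bounded, and comparable to $\lambda^{d-1}$ for large $\lambda$. Since $d\ge2$, the integral tends to $-\infty$ as $\epsilon\downarrow0$. This is a contradiction. ∎

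**Lemma A.4.** *If $s\rightsquigarrow t$ on $\mathbb H^{2n+1}$, $n\ge1$, then $n=1$ and $t/s$ is an integer.*

*Proof. Step 1: asymptotics.* Formula (4) becomes
$$L_s(i\lambda)\propto\int_0^\infty e^{-r^2/2s}\sinh r\int_{-r}^re^{i\lambda h}(\cosh r-\cosh h)^{n-1}dh\,dr.$$
Write $(\cosh r-\cosh h)^{n-1}=\sum_{|j|<n}a_j(r)e^{jh}$. The $a_j$ are even, so
$$L_s(i\lambda)\propto\int_{\mathbb R}e^{-r^2/2s+i\lambda r}\,\sinh r\sum_j\frac{a_j(r)e^{jr}}{j+i\lambda}\,dr.$$
The coefficient of $(i\lambda)^{-p-1}$ in the sum is $(-\partial_h)^p(\cosh r-\cosh h)^{n-1}$, evaluated at $h=r$. Hence
$$\sinh r\sum_j\frac{a_j(r)e^{jr}}{j+i\lambda}=\frac{(n-1)!}{(i\lambda)^n}\Big[\sinh^nr-\frac{n-1}{2i\lambda}(\sinh^nr)'+O(\lambda^{-2})\Big].$$
The error is a combination of the functions $e^{jr}$, $|j|\le n$, with coefficients $O(\lambda^{-2})$.

The Gaussian integral sends $e^{jr}$ to $\sqrt{2\pi s}\,e^{-s\lambda^2/2}e^{sj^2/2}e^{ijs\lambda}$. In terms of the trigonometric polynomial $E_s=e^{-s\partial_\theta^2/2}\sin^n\theta$, this gives
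$$L_s(i\lambda)\propto\lambda^{-n}e^{-s\lambda^2/2}\Big[E_s\Big(s\lambda+\frac{n-1}{2\lambda}\Big)+O(\lambda^{-2})\Big].\tag{8}$$
The bracket is real. When $n=1$ there is no error term.

*Step 2: the zeros of $E_s$ are real and simple for $s>0$.* This is a classical property of the backward heat flow (compare de Bruijn [1950]), and we recall the argument. Consider real trigonometric polynomials of degree $n$ with only real zeros. By Rolle's theorem, this class is preserved by $\partial$ and by $1+a\partial$ for real $a$. It is therefore preserved by $e^{-s\partial^2/2}=\lim_{j}(1-s\partial^2/2j)^j$. Every member $f$ satisfies $f'^2-ff''\ge0$.

Suppose that $E_s$ has a zero $\theta_0$ of order $p\ge2$. For $f=E_{s-\epsilon}^{(p-2)}$, the value of $f'^2-ff''$ at $\theta_0$ is $-\frac\epsilon2E_s^{(p)}(\theta_0)^2+O(\epsilon^2)$. This is negative for small $\epsilon>0$, a contradiction.

*Step 3: matching zeros.* Fix a zero $\theta_0$ of $E_s$. By (8), for large integers $j$ there are real zeros $\lambda_j$ of $L_s(i\,\cdot)$ with
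$$s\lambda_j+\frac{n-1}{2\lambda_j}=\theta_0+2\pi j+O(j^{-2}).$$
By Lemma A.2 they are also zeros of $L_t(i\,\cdot)$. So $t\lambda_j+\frac{n-1}{2\lambda_j}=\zeta_j+O(j^{-2})$ for some zeros $\zeta_j$ of $E_t$. With $m=t/s$, we get
$$m(\theta_0+2\pi j)-\zeta_j=\frac{(m-1)(n-1)}{2\lambda_j}+O(j^{-2}).$$
The $\zeta_j$ take finitely many values modulo $2\pi$, so equidistribution rules out irrational $m$. For rational $m$, the left side takes finitely many values modulo $2\pi$ and tends to zero. It is therefore eventually zero, which forces $n=1$.

For $n=1$ we have $L_s(i\lambda)\propto e^{-s\lambda^2/2}\sin(s\lambda)/\lambda$. The zero $\lambda=\pi/s$ shows that $m$ is an integer. ∎

### A.4 Theorem 3.1: Higher Rank

**Lemma A.5.** *If $s\rightsquigarrow t$ on $\mathcal M$, then $s\rightsquigarrow t$ on $\mathcal M_\alpha$ for every simple root $\alpha$.*

*Proof.* We tilt (3) by a character of $S$, project to $\mathcal M_\alpha$, and let the tilt tend to infinity. We may assume that the rank is at least two.

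Choose a unit vector $w\in\ker\alpha$ on which the other simple roots are positive. Let $N'$ and $\bar N'$ be the groups generated by the root spaces with $\beta(w)>0$ and $\beta(w)<0$, respectively. Let $F$ be the union of the lines parallel to $u\mapsto e^{uw}o$. We use the standard horospherical decomposition [Eberlein, 1996, Ch. 2]:

- $F$ is totally geodesic and isometric to $\ker\alpha\times\mathcal M_\alpha$. The maps $N'\times F\to\mathcal M$ and $\bar N'\times F\to\mathcal M$ are diffeomorphisms.
- The projection $ny\mapsto y$ is 1-Lipschitz. It is the homomorphism $S\to S/N'=\ker\alpha\times S_\alpha$, where $S_\alpha$ is the Iwasawa group of $\mathcal M_\alpha$.
- $d\nu=e^{-\langle\rho',h(y)\rangle}dn\,dy$, where $\rho'$ is the sum of the roots of $N'$ with multiplicity.
- Each point of $F$ is $ke^Yo$, where $k\in K$ fixes $\ker\alpha$ pointwise and the sign of $\alpha(Y)$ may be prescribed. Conjugation by $k$ preserves $N'$ and $dn$.

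For $n\in N'$, write $|n|=d(o,no)$. The set $\{|n|\le r\}$ has measure at most $Ce^{Cr}$.

*Step 1: a Busemann function.* Let $b(x)=\lim_{u\to\infty}[d(x,e^{-uw}o)-u]$. It is $\bar N'$-invariant and satisfies $b(e^Hx)=b(x)+\langle w,H\rangle$.

The function $b-\langle w,h\rangle$ is the sum of the two Busemann functions of our line. It is convex, nonnegative, and zero exactly on $F$. It is also invariant under a group of isometries transitive on $F$. By compactness and convexity, it is at least $c\,(d(\cdot,F)-1)$.

On $N'o$ we have $h=0$. The Lipschitz projection gives $d(no,F)\ge|n|/2$. Hence
$$b(no)>0\quad(n\ne e),\qquad b(no)\ge c|n|-C.$$
For large $\ell$, put $j_\ell=\int e^{-\ell b(no)}dn$ and $\mu_\ell=j_\ell^{-1}e^{-\ell b(no)}dn$. Then $j_\ell\ge ce^{-\ell}$ and $\mu_\ell\to\delta_e$ weakly. For each fixed $R$, the integral $\int e^{R|n|}d\mu_\ell$ stays bounded as $\ell\to\infty$.

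*Step 2: the radial part.* Let $\kappa(x)$ be the dominant vector with $x\in Ke^{\kappa(x)}o$. The map $\kappa$ is 1-Lipschitz, and $|\kappa(\gamma x)-\kappa(x)|\le d(o,\gamma o)$ for $\gamma\in G$. For $Y\in\mathfrak a$ with $\alpha(Y)\ge0$, put
$$H=s\ell w+Y,\qquad\psi=\kappa(e^Hno)-H.$$
If $H$ is dominant, then $|\psi|\le|n|$.

Kostant's convexity theorem [1973] places the Iwasawa projections of $x$ in the convex hull of the Weyl orbit of $\kappa(x)$. So $b(x)\le\langle w,\kappa(x)\rangle$, and therefore
$$\langle w,\psi\rangle\ge b(no).\tag{9}$$
For fixed $Y$, and uniformly for $n$ in a compact set, we also have
$$\langle w,\psi\rangle=b(no)+O(e^{-c\ell}).\tag{10}$$

To prove (10), write $no=\bar ny_0$ with $\bar n\in\bar N'$ and $y_0\in F$. The element $e^H\bar ne^{-H}$ is within $O(e^{-c\ell})$ of the identity. Thus $\kappa(e^Hno)=\kappa(e^Hy_0)+O(e^{-c\ell})$. Next, $e^Hy_0=ke^{s\ell w+Y'}o$ with $k$ fixing $\ker\alpha$, $Y'$ bounded and $\alpha(Y')\ge0$. For large $\ell$ the exponent is dominant. Hence $\langle w,\kappa(e^Hy_0)\rangle=b(e^Hy_0)=\langle w,H\rangle+b(no)$, which gives (10).

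*Step 3: the tilted law.* Multiply $P_s$ by $e^{\langle\rho'-\ell w,h\rangle}$ and normalize. Write the $F$-coordinate as $y=e^{-s\ell w}y'$, with $y'=ke^{-Y}o$ and $\alpha(Y)\ge0$. After conjugating and inverting $n$, the exponent in the density is
$$-\frac{|H+\psi|^2}{2s}+\ell\langle w,H\rangle=\frac{s\ell^2}2-\ell\langle w,\psi\rangle-\frac{|Y+\psi|^2}{2s}.$$
So $y'$ has density proportional to
$$D_\ell(y')=\frac1{j_\ell}\int_{N'}\exp\Big\{-\ell\langle w,\psi\rangle-\frac{|Y+\psi|^2}{2s}\Big\}\,dn.$$
By (9), (10) and $\mu_\ell\to\delta_e$, we have $D_\ell(y')\to e^{-|Y|^2/2s}$ pointwise.

We now dominate $D_\ell$. If $H$ is dominant, use (9) and $e^{-|Y+\psi|^2/2s}\le C_Re^{-R|Y|+R|n|}$. These give $D_\ell\le C_R'e^{-R|Y|}$, which is integrable on $F$ for large $R$.

If $H$ is not dominant, then $|Y|\ge c\ell$. Put $r=|H+\psi|=d(o,e^Hno)$, so that $r\ge\max(|H|,|n|-|H|)$. The integrand equals $e^{-|Y|^2/2s}e^{-(r^2-|H|^2)/2s}$, and $r^2-|H|^2\ge(|n|-2|H|)_+^2$. Consequently $D_\ell\le Ce^{-|Y|^2/2s+C|Y|}$.

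By dominated convergence, the law of $y'$ tends to $N_F(o,s)$. The points $y$ and $y'$ have the same $\mathcal M_\alpha$-coordinate. Its law $P_s^\ell$ therefore tends to $N_{\mathcal M_\alpha}(o,s)$. The same argument applies to $t$, with the same tilt.

*Step 4: the limit.* Tilting by a character and applying a homomorphism both preserve convolution. So (3) gives $P_t^\ell=P_s^\ell*q^\ell$ on $S_\alpha$, for probability measures $q^\ell$. Along a sequence $\ell\to\infty$, the laws $P_s^\ell$ and $P_t^\ell$ are tight, and hence so are the $q^\ell$. A weak limit $q^\infty$ satisfies
$$N_{\mathcal M_\alpha}(o,t)=N_{\mathcal M_\alpha}(o,s)*q^\infty.$$
Right multiplication by an independent sample of $q^\infty$ is the required conversion. ∎

The rank-one spaces of odd dimension are real hyperbolic. Lemmas A.3–A.5 thus show that $s\rightsquigarrow t$ forces $\dim\mathcal M_\alpha=3$ for every simple root, and forces $t/s$ to be an integer. This proves part 1 of Theorem 3.1 and the integrality in part 2.

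### A.5 Theorem 3.1: Complex Type

Let $G$ be complex. Let $J$ be the $K$-invariant function on $\mathfrak p$ that equals $\prod_{\alpha>0}\sinh\alpha(H)/\alpha(H)$ on $\mathfrak a$. The Jacobian of $\exp_o$ is $J^2$, and
$$\varphi_z(\exp_oX)=J(X)^{-1}\int_Ke^{\langle z,kX\rangle}dk\tag{11}$$
[Helgason, 1984, Ch. IV]. Since $\varphi_\rho=1$, we have $J(X)=\int_Ke^{\langle k\rho,X\rangle}dk$. A Gaussian integral now gives
$$L_s(z)\propto\int_{\mathfrak p}e^{-|X|^2/2s+\langle z,X\rangle}J(X)\,dX\propto e^{s\langle z,z\rangle/2}J(sz),$$
which is (2).

Let $t=ms$ with $m\ge2$ an integer. Let $\chi_m$ be the $K$-invariant function on $\mathfrak p$ with
$$\chi_m(\lambda)=\prod_{\alpha>0}\frac{\sin m\alpha(\lambda)}{m\sin\alpha(\lambda)}\qquad(\lambda\in\mathfrak a).$$
Then $L_t(i\lambda)/L_s(i\lambda)$ is a positive multiple of $e^{-(m-1)s|\lambda|^2/2}\chi_m(s\lambda)$.

By (11), $\hat q(i\,\cdot)$ is the Euclidean Fourier transform of $\tilde q=J^{-1}(\log_o)_*q$. Conversely, suppose that a positive $K$-invariant measure $\tilde q$ on $\mathfrak p$ has Fourier transform $L_t/L_s$ on $\mathfrak a$. Its projection to $\mathfrak a$ is a finite Gaussian mixture, so it has all exponential moments. Thus $J\tilde q$ has mass $L_t(\rho)/L_s(\rho)=1$. Lemma A.2, Bochner's theorem and a rescaling give
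$$s\rightsquigarrow ms\iff e^{-v|\xi|^2/2}\chi_m(\xi)\text{ is positive definite on }\mathfrak p,\quad\text{where }v=\frac{m-1}s.\tag{12}$$

The set of $v\ge0$ with this property is closed, and is stable under increasing $v$. It does not contain $0$. Indeed, if $\chi_m$ were positive definite, then $\{\chi_m=1\}$ would be a $K$-invariant subgroup containing a lattice of $\mathfrak a$. It would contain arbitrarily small nonzero vectors $k\xi-\xi$, whereas $\chi_m<1$ on a punctured neighborhood of $0$.

It remains to show that this set contains $(m^2-1)|\mathrm{Scal}|/12$. Identify $\mathfrak p=i\mathfrak k$ with the compact Lie algebra $\mathfrak k$, and put $\mathcal P(X)=\det(1+\operatorname{ad}X)$. On $\mathfrak a$ we have $\mathcal P(i\xi)=\prod_{\alpha>0}(1-\alpha(\xi)^2)$. Euler's product for the sine gives
$$\chi_m(\xi)=\prod_{j\ge1,\ m\nmid j}\mathcal P(ia_j\xi),\qquad a_j=\frac m{\pi j},\qquad\sum_{j\ge1,\ m\nmid j}a_j^2=\frac{m^2-1}6.$$
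Products and pointwise limits of positive definite functions are positive definite. The next lemma, applied at each scale $a_j$, therefore completes the proof of Theorem 3.1.

**Lemma A.6.** *For $v=|\mathrm{Scal}|/2$, the function $e^{-v|\xi|^2/2}\mathcal P(i\xi)$ is positive definite on $\mathfrak k$.*

*Proof.* Let $\mathcal L$ be the Euclidean Laplacian on $\mathfrak k$. The inverse Fourier transform of our function is a positive multiple of $e^{-|X|^2/2v}(e^{-\mathcal L/2v}\mathcal P)(X/v)$. We show that $e^{-\mathcal L/2v}\mathcal P\ge0$.

Let $c_{abc}$ be the totally antisymmetric structure constants in an orthonormal basis. Since $\mathrm{Ric}(X,X)=-\|\operatorname{ad}X\|_{HS}^2$ and $\mathcal M$ is Einstein,
$$\sum_{a,c}c_{abc}c_{ab'c}=\frac{2v}d\,\delta_{bb'}.$$
On the exterior algebra $\Lambda\mathfrak k$, let $e_b$ be exterior multiplication by the $b$th basis vector, with adjoint $e_b^*$. Put
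$$B_a=\tfrac12\sum_{b,c}c_{abc}e_be_c,\qquad\Theta_a=\sum_{b,c}c_{abc}e_b^*e_c.$$
The $B_a$ commute, and the $\Theta_a$ are skew-adjoint.

The Jacobi identity reads
$$\sum_a(c_{abc}c_{ab'c'}-c_{abc'}c_{ab'c})=\sum_ac_{abb'}c_{acc'}.$$
It gives $\sum_aB_a^2=0$. Together with $e_ce_{b'}^*=\delta_{cb'}-e_{b'}^*e_c$, it also gives
$$\sum_a\Theta_a^2=-\frac{2v}d\sum_be_b^*e_b-\sum c_{abc}c_{ab'c'}\,e_b^*e_{b'}^*e_ce_{c'}=-\frac{2v}d\sum_be_b^*e_b+2\sum_aB_a^*B_a.$$
This is a form of the Casimir identity of Kostant [1965]. Since $\Theta_a^2\le0$ and $e_b^*e_b\le1$, we conclude that
$$\sum_aB_a^*B_a\le v.\tag{13}$$

Let $\Omega(X)=\exp(\sum_aX_aB_a)\,1\in\Lambda\mathfrak k$. Up to sign, its coordinates are the Pfaffians of the principal submatrices of $\operatorname{ad}X$. Expanding the determinant in principal minors gives $\mathcal P=|\Omega|^2$.

We have $\partial_a\Omega=B_a\Omega$, so $\mathcal L\Omega=0$. It follows that $\mathcal L^j\mathcal P=2^j|\nabla^j\Omega|^2$, and hence
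$$e^{-\mathcal L/2v}\mathcal P=\sum_{j\ge0}(-1)^j\frac{|\nabla^j\Omega|^2}{j!\,v^j}.$$
By (13), $|\nabla^{j+1}\Omega|^2\le v|\nabla^j\Omega|^2$. The terms of this finite alternating sum do not increase in size, so the sum is nonnegative. ∎

### A.6 Theorem 3.2

The first assertion follows from Lemmas A.3 and A.4. On $\mathbb H^3$, the restriction of the function in (12) to a line is the characteristic function of an equal mixture of the laws $N(j,v)$, $j=1-m,3-m,\dots,m-1$. If $f$ is the density of this mixture, the inverse Fourier transform on $\mathbb R^3$ is $-f'(r)/2\pi r$. So $s\rightsquigarrow ms$ if and only if
$$\Sigma(r):=\sum_j\phi(r+j)\ge0\quad\text{for all }r\ge0,\qquad\text{where }\phi(x)=xe^{-x^2/2v}.$$
Undoing the rescaling and multiplying by $J=\sinh r/r$ gives the radial density in Algorithm 1.

For $m=2$, $\Sigma(r)$ has the sign of $r-\tanh(r/v)$. The condition is $v\ge1$, so $s_2=1$.

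Now let $m\ge3$ and $2\le v\le(m-1)^2$. Clearly $\Sigma\ge0$ on $[m-1,\infty)$. For $0\le r\le m-1$,
$$\Sigma(r+2)-\Sigma(r)=\phi(m+1+r)+\phi(m-1-r)\ge0.$$
It therefore suffices to consider $0\le r\le2$. Completing the sum to a full progression and using Poisson summation gives $\Sigma=\Sigma_1+\Sigma_2$, where
$$\Sigma_1(r)=\sqrt{2\pi}\,v^{3/2}\sum_{k\ge1}\pi k\,e^{-\pi^2k^2v/2}\sin\big(\pi k(r+m+1)\big),$$
$$\Sigma_2(r)=\sum_{k\ge0}\big[\phi(m+1+2k-r)-\phi(m+1+2k+r)\big].$$
The function $\phi$ decreases on $[m-1,\infty)$, so every term of $\Sigma_2$ is nonnegative. Keep only the integral of $-\phi'$ over $[m+1-r/2,m+1]$. Also use $|\sin\pi k(r+m+1)|\le\pi kr$. We obtain
$$\Sigma_2(r)\ge\frac r2\Big(\frac{m^2}v-1\Big)e^{-(m+1)^2/2v},\qquad|\Sigma_1(r)|\le25\,r\,v^{3/2}e^{-\pi^2v/2}.\tag{14}$$

For $s=1$ we have $v=m-1\ge2$, and the first bound is at least $\frac12rve^{-v/2-3}$. This dominates the second, because $50e^3\sqrt v\le e^{(\pi^2-1)v/2}$ for $v\ge2$. Hence $s_m\ge1$.

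Finally, fix $s$ and let $m\to\infty$, with $v=(m-1)/s$. The two bounds in (14) are $re^{-ms/2+O(\log m)}$ and $re^{-m\pi^2/2s+O(\log m)}$. If $s<\pi$, then $\Sigma\ge0$ for all large $m$.

If $s>\pi$, choose $r\in\{\frac12,\frac32\}$ with $\sin\pi(r+m+1)=-1$. Then $\Sigma_1(r)=-e^{-m\pi^2/2s+O(\log m)}$, while
$$\Sigma_2(r)\le\sum_{k\ge0}\phi(m+1+2k-r)=e^{-ms/2+O(\log m)}.$$
So $\Sigma(r)<0$ for all large $m$. This proves $s_m\to\pi$. ∎

### A.7 Theorem 4.1

The argument is an elementary version of paralinearization [Bony, 1981].

Let $G$ be the compact isometry group of $\mathcal M$. Averaging over $G$ makes $Q$ equivariant. After lifting measures to $G$, this gives $P_t=P_s*q$ for a probability measure $q$. Both lifted Gaussians are invariant under inversion, so
$$g_t=\int_Gg_s\circ\gamma\;q(d\gamma).\tag{15}$$

Put $u=g_s$. Then $g_t=\Psi(u)$, where $\Psi(u)=cu^{s/t}$ is smooth on the range of $u$, and
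$$\Psi'(u(x))=\frac{sZ_s}{tZ_t}\exp\Big\{\frac{d(o,x)^2}2\Big(\frac1s-\frac1t\Big)\Big\}.$$
Suppose that $W(t)<W(s)$. Then $\Psi'(u)\ge1+\epsilon$ on an open neighborhood $O$ of the cut locus of $o$, for some $\epsilon>0$.

The function $u$ is Lipschitz, and is smooth off the cut locus. It is not differentiable at a farthest point from $o$: it has its minimum there, but has nonzero slope along a minimizing geodesic. So there is a largest integer $k\ge1$ with $u$ in the Sobolev space $H^k$.

Fix an $\mathrm{Ad}$-invariant norm on the Lie algebra of $G$, and put
$$[f]_\delta=\sup_{|X|\le\delta}\|\nabla^k(f\circ e^X-f)\|_{L^2}.$$
This seminorm is invariant under isometries. By (15), $[\Psi(u)]_\delta\le[u]_\delta$.

The chain rule gives $\nabla^k\Psi(u)=\Psi'(u)\nabla^ku+\mathcal E$. Each term of $\nabla\mathcal E$ is a bounded function times a product of at least two derivatives of $u$, of total order $k+1$. Since $\nabla u\in L^\infty\cap H^{k-1}$, the Gagliardo–Nirenberg–Moser inequalities [Taylor, 1996, Ch. 13, §3] place these products in $L^2$. Thus $\mathcal E\in H^1$.

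Since $\Psi'(u)$ is also Lipschitz, we have, uniformly for $|X|\le\delta$,
$$\nabla^k\big(\Psi(u)\circ e^X-\Psi(u)\big)=\Psi'(u)\,\nabla^k(u\circ e^X-u)+O_{L^2}(\delta).$$
Outside $O$ we have $\nabla^k(u\circ e^X-u)=O(\delta)$. Therefore
$$(1+\epsilon)[u]_\delta\le[\Psi(u)]_\delta+O(\delta)\le[u]_\delta+O(\delta),$$
and so $[u]_\delta=O(\delta)$. Hence the derivative of $u$ along every Killing field lies in $H^k$. Killing fields span every tangent space, so $u\in H^{k+1}$. This contradiction proves $W(t)\ge W(s)$.

For the second assertion, note that
$$(\log W)'(s)=\frac1s+\frac1{2s^2}\Big(\int d(o,x)^2\,P_s(dx)-\iota^2\Big).$$
This is negative on some interval $(0,s_0]$. If $s\le s_0$ and $s\rightsquigarrow t$, we must therefore have $t>s_0$. Then
$$t\,\nu(\mathcal M)\,e^{\iota^2/2s_0}\ge W(t)\ge W(s)\ge c\,s^{1+d/2}e^{\iota^2/2s},$$
where the last step uses $Z_s\ge cs^{d/2}$ for $s\le s_0$. ∎
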